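# Adaptive Learning Rate and Momentum with Quadratic Line-Search: Convergence and Step-Size Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CGQ method of Hao, Jiang, Yu and Chiang sets the learning rate by a quadratic line-search and the momentum by a clipped Polak-Ribiere formula. Its convergence theorem omits the momentum, needs every component loss to be strongly convex, and caps the learning rate below $2/L$. We relax each restriction, keeping the interpolation assumption.

Without momentum and with zero optimal loss, we find the exact largest safe cap. It grows exponentially in the number of line-search rounds. With any momentum rule bounded by $\beta<1$, we prove linear convergence without restarts for caps below $2(1-\beta)^2/((1+\beta)L)$. This is exact for arbitrary data orders. For fixed momentum its order is optimal even under independent sampling. The Polak-Ribiere rule passes this barrier: under independent sampling it converges with caps of order $(1-\beta)^\nu/L$ for every $\nu>4/3$.

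## 1 Introduction

Training a model on $n$ samples or mini-batches leads to the problem

$$\min_{\theta\in\mathbb R^D} f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta).$$

Many solvers draw an index $i_t$, compute $g_t=\nabla f_{i_t}(\theta_t)$, and update

$$d_t=g_t+\beta_t d_{t-1},\qquad \theta_{t+1}=\theta_t-\alpha_t d_t,\qquad d_{-1}=0. \tag{1}$$

They differ in the learning rate $\alpha_t$ and the momentum $\beta_t$. In the Conjugate Gradient with Quadratic line-search (CGQ) method of Hao et al. [1], $\alpha_t$ minimizes a fitted parabola up to a cap $\alpha_{\max}$, and $\beta_t$ is the Polak-Ribiere coefficient clipped to $[0,\beta_{\max}]$.

Theorem 1 of [1] concerns $\beta_t\equiv0$. It states linear convergence under interpolation when each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, and $\alpha_{\max}<\min_i(1/L_i+\mu_i/L_i^2)$.

The method with momentum is harder to analyze. Both $\alpha_t$ and $\beta_t$ depend on the current sample, so the update is biased. Moreover, $-d_t$ can point uphill, so the step size has no positive lower bound.

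This paper proves four results, assuming strong convexity only of the average $f$.

- Without momentum and with zero optimal loss, $K$ line-search rounds raise the safe cap to exactly $1/\big((1-2^{-2^{1-K}})L\big)$.
- Every bounded momentum rule converges linearly below an explicit cap, with no restart or descent condition.
- Polak-Ribiere momentum tolerates a cap that is larger by an unbounded factor as $\beta_{\max}\to1$.
- Counterexamples show that the cap for general rules is sharp, and that fixed momentum does not share the gain of Polak-Ribiere.

## 2 Related Work

Under interpolation, SGD converges linearly with the Armijo rule [2] and with the Polyak step size [3]. Both analyses bound the step by a multiple of $(f_i-f_i^*)/\|\nabla f_i\|^2$. Theorem 1 uses the same mechanism; its new part is the exact speed at which repeated parabola fitting enforces such a bound. The related PAL method [4] is analyzed for quadratic models.

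Polyak steps have been combined with momentum in [5,6]. Zhang, Shi and Gu [7] treat Polyak and Armijo steps for every fixed $\beta<1$, also without interpolation or convexity. Their search runs along the gradient, and their guaranteed step has order $(1-\beta)^2/L$. The recursion we use for $\langle d_t,\theta_t-\theta^*\rangle$ has fixed-momentum versions in [5,7].

For the deterministic heavy ball with constant parameters, Ugrinovskii, Petersen and Shames [8] derive a stability region from the circle criterion. As their lower sector bound tends to zero, its boundary becomes $2(1-\beta)^2/((1+\beta)L)$. That expression is therefore theirs. Theorem 2 shows that it remains valid when the momentum varies arbitrarily and the line-search returns arbitrarily short steps.

Several other ideas are borrowed. The tendency of Polak-Ribiere to restart itself is classical in deterministic optimization [9,10], and Theorem 3 rests on a stochastic form of it. The potential used there is a self-normalized sum in the sense of [11]. Rotating counterexamples for the heavy ball appear in [12]. Our stochastic counterexample uses Chetaev's instability method [13].

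The closest work on searching along a stochastic conjugate direction is by Lapucci and Pucci [14,15], who allow non-convex objectives with the Polyak-Łojasiewicz property. In the convex setting we go further in three ways: 1) we need no safeguard making $d_t$ gradient-related; 2) we need no hypothesis on the covariance of $d_t$ and $g_t$, such as Assumption 5.1 of [14]; 3) we give lower bounds.

## 3 Analysis of the CGQ Method

### 3.1 Overview

Write $a=\alpha_{\max}>0$, $\beta=\beta_{\max}\in[0,1)$ and $y_+=\max\{y,0\}$. Let $\phi(s)=f_{i_t}(\theta_t-sd_t)$ and $B=\phi'(0)$.

> **Algorithm 1: Quadratic line-search [1].** Given a first probe $\gamma>0$, repeat at most $K$ times:
> 1. Set $A=(\phi(\gamma)-\phi(0)-B\gamma)/\gamma^2$ and $q(s)=\phi(0)+Bs+As^2$.
> 2. Form the candidate $s=\min\{-B/(2A),a\}$.
> 3. If $q(s)>0$ and $\phi(s)<\phi(0)$, return $s$. Otherwise set $\gamma\gets s$.
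>
> If no candidate is accepted, return the last one.

We adopt two conventions.

- If $B\ge0$, we set $\alpha_t=0$ and keep $d_t$. The analysis in [1] allows only positive steps, although its pseudocode would produce a nonpositive one here.
- If $A=0>B$, the candidate is $a$. In [1] the probe is returned, but this case cannot occur for strongly convex components.

The Polak-Ribiere momentum is

$$\beta_t=\min\{\beta,(\beta_t^{PR})_+\},\qquad \beta_t^{PR}=\frac{\langle g_t,g_t-g_{t-1}\rangle}{\|g_{t-1}\|^2}, \tag{2}$$

with $\beta_t=0$ if $t=0$ or $g_{t-1}=0$.

Unless stated otherwise, we assume:

(a) each $f_i$ is convex and $L$-smooth;

(b) $f$ is $\mu$-strongly convex, with minimizer $\theta^*$;

(c) *interpolation*: $\nabla f_i(\theta^*)=0$ for all $i$;

(d) the indices $i_t$ are independent and uniform.

The first probe may depend on the past and on $i_t$. All proofs are in the appendix.

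### 3.2 Enlarging the Learning Rate

The first lemma holds whether or not $-d_t$ is a descent direction.

**Lemma 1.** *Assume (a) and $\beta_t\in[0,\beta]$. If $d_t\neq0$, then*

$$\min\Big\{a,\frac{\langle g_t,d_t\rangle_+}{L\|d_t\|^2}\Big\}\le\alpha_t\le a. \tag{3}$$

*If $aL\le2$, then at every iteration*

$$\tfrac12\|g_t\|^2+\|d_t\|^2\le\beta\|d_{t-1}\|^2+\tfrac4a\,\alpha_t\|d_t\|^2. \tag{4}$$

Before comparing with [1], we note that the rate stated there needs a correction for small caps. Take $f(u,v)=(u^2+4v^2)/2$, $n=1$, $a=0.1$, and start at $(1,0)$. The squared distance contracts by $0.81$, whereas the stated factor is $0.75$. Lemma 1 of [1] and the standard contraction bound for a gradient step give the valid factor

$$\mathbb E_i\Big[\max\{1-\mu_i\min(a,1/L_i),\ L_i\min(a,1/\mu_i)-1\}^2\Big].$$

Uniformly over condition numbers, this argument stops at $a=2/L$. It ignores the test $q(s)>0$, which becomes effective when the optimal loss is zero.

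**Theorem 1.** *Let $\beta=0$ and $f_i(\theta^*)=0$ for all $i$. Put $r=\big(1-\frac1{aL}\big)_+^{2^{K-1}}$. Suppose $r<1/2$, that is,*

$$aL<\frac1{1-2^{-2^{1-K}}}. \tag{5}$$

*Then, for every choice of first probes,*

$$\mathbb E\|\theta_t-\theta^*\|^2\le\Big(1-\frac{1-2r}{1-r}\,\mu\min\{a,1/L\}\Big)^t\|\theta_0-\theta^*\|^2 .$$

*If (5) fails, there is such a problem with $n=2$ and $D=1$ on which the method with first probe $2a$ never reduces $|\theta_t-\theta^*|$.*

The right side of (5) is $2$ for $K=1$, about $23.6$ for $K=5$, and about $739$ for $K=10$. It is asymptotic to $2^{K-1}/\ln2$.

### 3.3 Adding Momentum

Define

$$\tau=\frac{aL(1+\beta)}{2(1-\beta)^2}.$$

We also consider an optional *safeguard*: if $\langle g_t,d_t\rangle\le(1-\beta)\|d_t\|^2$, reset $\beta_t=0$ and $d_t=g_t$. It improves the rate bounds but is not needed for convergence.

**Theorem 2.** *Let $\beta_t\in[0,\beta]$ depend arbitrarily on the past and on $i_t$. If $\tau<1$, then $\|\theta_t-\theta^*\|\le\|\theta_0-\theta^*\|$ on every sample path, and*

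$$\mathbb E\|\theta_t-\theta^*\|^2\le(1-\lambda)^t\|\theta_0-\theta^*\|^2,\qquad \lambda=\frac{(1-\tau)(1-\beta)^2a\mu^2}{32L}.$$

*With the safeguard, one may take $\lambda=(1-\tau)a\mu/8$. If every $f_i$ is $\mu$-strongly convex, both bounds hold without expectation for every index sequence.*

This covers fixed momentum and the clipped Fletcher-Reeves, Polak-Ribiere, Hestenes-Stiefel and Dai-Yuan rules. The optimal loss need not be zero. For $\beta=0$ the safeguard has no effect and the condition is $a<2/L$, which contains the whole range of [1].

### 3.4 Exploiting the Polak-Ribiere Formula

The factor $(1-\beta)^2$ comes from long runs of aligned gradients accumulating in $d_t$. Under independent sampling, a systematic alignment also correlates consecutive gradients, and formula (2) then lowers the momentum.

**Theorem 3.** *For every $\nu\in(4/3,3/2]$ there is $c_\nu>0$, depending only on $\nu$, with the following property. If $\beta_t$ follows (2) and*

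$$aL\le c_\nu(1-\beta)^\nu,$$

*then*

$$\mathbb E\|\theta_t-\theta^*\|^2\le(1+\lambda)^{-t}\|\theta_0-\theta^*\|^2,\qquad \lambda=c_\nu(1-\beta)^{\nu-1}a\mu^2/L .$$

*With the safeguard, one may take $\lambda=a\mu$.*

## 4 Counterexamples

Theorem 3 uses both independent sampling and the Polak-Ribiere formula. The next result removes each ingredient in turn. All its instances have finitely many $L$-smooth, strongly convex components with a common minimizer and zero optimal loss. The safeguard is off.

**Theorem 4.**

*(i) Arbitrary order. Let $0<\beta<1$. Suppose that $\tau>1$ and the momentum is fixed at $\beta$ or is the Fletcher-Reeves coefficient $\|g_t\|^2/\|g_{t-1}\|^2$ clipped at $\beta$. Alternatively, suppose that $\tau>2/(2-\beta)$ and the momentum follows (2). Then there are an instance in $\mathbb R^3$ and an index sequence for which $\|\theta_t\|\to\infty$ geometrically, with $K=1$ and probe $2a$. If $\beta\ge1/2$, this holds for every $K$ and all probes.*

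*(ii) Independent sampling. There are absolute constants $C_0$ and $\beta_0<1$ with the following property. If $\beta\ge\beta_0$, $\beta_t\equiv\beta$ and $aL\ge C_0(1-\beta)^2$, then there are a quadratic instance in $\mathbb R^2$ and a starting point for which $\mathbb E\|\theta_t\|^2\to\infty$ geometrically, for every $K$ and all probes.*

The table collects the resulting bounds on the supremum of safe values of $aL$. Here $\bar a=2(1-\beta)^2/(1+\beta)$.

| Momentum | Data order | Limit on $aL$ |
|---|---|---|
| none, zero optimal loss | independent | exactly $1/(1-2^{-2^{1-K}})$ |
| fixed or Fletcher-Reeves | arbitrary | exactly $\bar a$ |
| Polak-Ribiere | arbitrary | between $\bar a$ and $2\bar a/(2-\beta)$ |
| fixed | independent | $\Theta((1-\beta)^2)$ as $\beta\to1$ |
| Polak-Ribiere | independent | at least $c_\nu(1-\beta)^\nu$ for each $\nu>4/3$ |

## 5 Conclusion

We proved linear convergence of CGQ with its momentum included, and found the exact safe cap in two settings. We also proved that, with the same line-search and sampling, Polak-Ribiere momentum converges at caps where fixed momentum can diverge.

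That separation is asymptotic as $\beta\to1$. Its constants are far too large to say anything at $\beta=0.8$. We do not know the optimal exponent in Theorem 3, and we do not claim that the contraction factors are optimal. Non-convex losses are not covered.

## Appendix

Put $\varepsilon=1-\beta$, $x_t=\theta_t-\theta^*$, and

$$c_t=\langle g_t,x_t\rangle,\quad m_t=\langle d_t,x_t\rangle,\quad e_t=\alpha_t\|d_t\|^2,\quad H_0=0,\quad H_{t+1}=\beta H_t+e_t .$$

Quantities with index $-1$ are zero. Other symbols are local to each proof. By (1),

$$m_t=c_t+\beta_t(m_{t-1}-e_{t-1}),\qquad \|x_{t+1}\|^2=\|x_t\|^2-2\alpha_tm_t+\alpha_te_t. \tag{6}$$

Let $F_t=f_{i_t}(\theta_t)-f_{i_t}(\theta^*)$. Assumptions (a) and (c) give [16, Theorem 2.1.5]

$$F_t\ge\frac{\|g_t\|^2}{2L},\qquad c_t\ge F_t+\frac{\|g_t\|^2}{2L}\ge\frac{\|g_t\|^2}{L}. \tag{7}$$

Let $\mathbb E_t$ denote expectation given everything before $i_t$ is drawn. By (b) and (d),

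$$2\mathbb E_tF_t\ge\mu\|x_t\|^2,\qquad \mathbb E_tc_t\ge\mu\|x_t\|^2,\qquad \mathbb E_t\|g_t\|^2\ge\mu^2\|x_t\|^2. \tag{8}$$

If every $f_i$ is $\mu$-strongly convex, (8) holds without expectations.

### A Proof of Lemma 1

For every probe, convexity and smoothness give $0\le A\le L\|d_t\|^2/2$. Since $B=-\langle g_t,d_t\rangle$, every candidate satisfies (3).

Expanding $\|d_t-g_t\|^2\le\beta\|d_{t-1}\|^2$ gives

$$\|g_t\|^2+\|d_t\|^2\le\beta\|d_{t-1}\|^2+2\langle g_t,d_t\rangle .$$

If $\alpha_t<a$, then $2\langle g_t,d_t\rangle\le2Le_t\le4e_t/a$ by (3). If $\alpha_t=a$, then $2\langle g_t,d_t\rangle\le\frac12\|g_t\|^2+2e_t/a$. Either case gives (4). ∎

### B Proof of Theorem 1

Fix an iteration with $G=\|g_t\|^2>0$, and put $P=2F_t/G$. By (7), $P\ge1/L$. Also $\phi(0)=GP/2$ and $\phi\ge0$.

**The returned step.** Every candidate has $As\le G/2$. Hence $q(s)\le G(P-s)/2$, with equality if $s<a$. So an accepted candidate is smaller than $P$. Now let $s$ be rejected, with successor $s'$.

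- Suppose $s<P$. If $\phi(s)\ge\phi(0)$, the next fit has $A\ge G/s$, so $s'\le s/2$. Otherwise $q(s)\le0$, which forces $s=a$, so $s'\le s$.
- Suppose $s\ge P$. Since $\phi(s)\ge0$, the next fit has $A\ge G(2s-P)/(2s^2)$. Therefore

$$1-P/s'\le(1-P/s)^2. \tag{9}$$

Thus once a candidate is at most $P$, so are all later ones. If $\alpha_t>P$, all $K$ candidates exceed $P$. With $y=LP\ge1$, (9) and Bernoulli's inequality then give

$$1-P/\alpha_t\le(1-P/a)^{2^{K-1}}\le r^y .$$

Since $r^{-y}-1\ge y(r^{-1}-1)$, we get

$$L(\alpha_t-P)\le\frac{y}{r^{-y}-1}\le\frac r{1-r}.$$

**The decrease.** By (7),

$$\|x_t\|^2-\|x_{t+1}\|^2\ge G\alpha_t(P+1/L-\alpha_t).$$

Lemma 1 gives $\alpha_t\ge\ell:=\min\{a,1/L\}$. On $[\ell,P]$ the right side is concave in $\alpha_t$, and it is at least $2\ell F_t$ at both endpoints. For $\alpha_t>P$ it is at least $\frac{2F_t}L\cdot\frac{1-2r}{1-r}$.

So the decrease is always at least $2\ell F_t\frac{1-2r}{1-r}$. This also holds when $G=0$, since then $F_t=0$. The rate follows from (8).

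**Sharpness.** Let $f_1=\frac L2\theta_+^2$ and $f_2=\frac L2(-\theta)_+^2$, so that $f=L\theta^2/4$. At $\theta\neq0$, one component has zero gradient and causes no move. For the other, $P=1/L$ and $\phi(s)=0$ for $s\ge P$.

If (5) fails, then $a\ge2P$, and the probe $2a$ gives the candidate $a$. All candidates exceed $P$ and are rejected, and (9) holds with equality. Hence $L\alpha_t=1/(1-r)$, and $|\theta|$ is multiplied by $r/(1-r)\ge1$. ∎

### C Proof of Theorem 2

Let $h=(1+\tau)\varepsilon/(2L)$. We first show by induction that

$$m_t\ge h\|d_t\|^2+\tfrac{1-\tau}2c_t-\beta H_t. \tag{10}$$

The claim at $t-1$ gives $m_{t-1}-e_{t-1}\ge h\|d_{t-1}\|^2-H_t$, and this inequality is trivial for $t=0$. By (7), $\frac{1+\tau}2c_t\ge h\|g_t\|^2/\varepsilon$. So (6) yields

$$m_t\ge\tfrac{1-\tau}2c_t+h\big(\|g_t\|^2/\varepsilon+\beta_t\|d_{t-1}\|^2\big)-\beta H_t .$$

Convexity of the squared norm gives $\|d_t\|^2\le\|g_t\|^2/(1-\beta_t)+\beta_t\|d_{t-1}\|^2$. This proves (10).

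Insert (10) in (6) and use $0\le\alpha_t\le a$:

$$\|x_{t+1}\|^2\le\|x_t\|^2-(1-\tau)\alpha_tc_t-(2h-a)e_t+2a\beta H_t .$$

Let $\omega=(1-\tau)\varepsilon/L$. The definition of $\tau$ gives $2h-a=2a\beta/\varepsilon+\omega$. Put

$$w=2a\beta/\varepsilon+\omega/2\le2\varepsilon/L,\qquad V_t=\|x_t\|^2+wH_t .$$

Since $H_{t+1}-H_t=e_t-\varepsilon H_t$,

$$V_{t+1}\le V_t-(1-\tau)\alpha_tc_t-\tfrac\omega2(e_t+\varepsilon H_t). \tag{11}$$

In particular, $\|x_t\|^2\le V_t\le V_0=\|x_0\|^2$.

**Without the safeguard.** Here $aL<2$, so induction on (4) gives $\frac12\|g_t\|^2+\|d_t\|^2\le4H_{t+1}/a$. Hence $e_t+\varepsilon H_t\ge\varepsilon H_{t+1}\ge\varepsilon a\|g_t\|^2/8$. Splitting the last term of (11) in half,

$$\tfrac\omega2(e_t+\varepsilon H_t)\ge\frac{\omega\varepsilon a}{32}\|g_t\|^2+\frac{(1-\tau)\varepsilon}8\,wH_t .$$

By (8) and $\lambda\le(1-\tau)\varepsilon/8$, we get $\mathbb E_tV_{t+1}\le(1-\lambda)V_t$.

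**With the safeguard.** We have $a\mu\le aL<2\varepsilon$. If $g_t\ne0$, then (3) gives $\alpha_t\ge\min\{a,\varepsilon/L\}\ge a/2$. By (11) and (8),

$$\mathbb E_tV_{t+1}\le V_t-\tfrac{(1-\tau)a\mu}2\|x_t\|^2-\tfrac{(1-\tau)\varepsilon}4wH_t\le\big(1-\tfrac{(1-\tau)a\mu}8\big)V_t .$$

Randomness entered only through (8), which proves the last assertion. ∎

### D Proof of Theorem 3

Fix an integer $k\ge\nu/(3\nu-4)$, so $k\ge3$. Below, $C$ denotes constants depending only on $k$. We take $c_\nu\le1/100$ and reduce it finitely many times. Define

$$\Gamma_t=\|g_t\|^2+\beta_t\Gamma_{t-1},\qquad \Phi_t=\frac{\|d_t\|^{2k}}{\Gamma_t^{k-1}},\qquad \Lambda=\varepsilon^{2\nu-3}\ge1 .$$

If $\Gamma_t=0$, then $d_t=0$ and we set $\Phi_t=0$. About the momentum we use only $0\le\beta_t\le\min\{\beta,(\beta^{PR}_t)_+\}$, which the safeguard preserves.

Steps 1–3 prove that

$$\mathbb E_t\Phi_{t+1}\le(1-\varepsilon/16)\Phi_{t-1}+C\Lambda^k\,\mathbb E_t\big(\|g_t\|^2+\|g_{t+1}\|^2\big). \tag{12}$$

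**Step 1: a pathwise bound over two iterations.** Write $d=d_{t-1}$, $g=g_t$, $g'=g_{t+1}$, and

$$b=\beta_t\beta_{t+1},\qquad v=g'+\beta_{t+1}g,\qquad S=\|g\|^2+\|g'\|^2 .$$

Then $d_{t+1}=bd+v$, $\|v\|^2\le2S$ and $\Gamma_{t+1}\ge\|v\|^2/2$. If $\Gamma_{t-1}=0$, these give $\Phi_{t+1}\le2^kS$, and (12) holds.

Otherwise divide all gradients and directions by $\sqrt{\Gamma_{t-1}}$. All relations used below are homogeneous, so we may assume $\Gamma_{t-1}=1$. With $R=\|d\|^2$, we then have $\Phi_{t-1}=R^k$ and $\Gamma_{t+1}\ge b(1+S)$.

Let $h,h'$ be the projections of $g,g'$ onto the unit ball, and let $\zeta=1-b+\|h\|^2+\|h'\|^2\le3$. We claim that

$$\Phi_{t+1}\le(1-\zeta/8)R^k+2kR^{k-1}\langle h+h',d\rangle+CS. \tag{13}$$

*Case $b\le1/2$ or $S\ge1$.* We have $\|bd+v\|^{2k}\le\frac98b^{2k}R^k+C\|v\|^{2k}$. The two lower bounds on $\Gamma_{t+1}$ then give $\Phi_{t+1}\le\frac9{16}R^k+CS$. By Young's inequality, the inner-product term in (13) has absolute value at most

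$$\tfrac1{16}R^k+C\|h+h'\|^{2k}\le\tfrac1{16}R^k+CS .$$

Since $1-\zeta/8\ge5/8$, (13) follows.

*Case $b>1/2$ and $S<1$.* Here $h=g$, $h'=g'$ and $\zeta=1-b+S$. With $\vartheta=b^{k+1}(1+S)^{1-k}$,

$$\Phi_{t+1}\le\vartheta\|d+v/b\|^{2k},\qquad 1-C\zeta\le\vartheta\le1-\zeta/4,\qquad \|\vartheta v/b-g-g'\|\le C\zeta\sqrt S .$$

Taylor expansion at $d$ gives

$$\Phi_{t+1}\le(1-\zeta/4)R^k+2kR^{k-1}\langle g+g',d\rangle+C\zeta R^{k-1/2}\sqrt S+CR^{k-1}S+CS .$$

By Young's inequality, the third and fourth terms are each at most $\zeta R^k/16+CS$. This proves (13).

**Step 2: a large mean gradient lowers the momentum.** In Steps 2 and 3, all expectations and probabilities are conditional as in $\mathbb E_t$. Let $\tilde g=\nabla f_{i_{t+1}}(\theta_t)$, normalized as above. It is an independent copy of $g$, and a tilde marks quantities computed from it. Put

$$\ell=1-\beta_{t+1},\qquad\bar\ell=\mathbb E\ell,\qquad\sigma^2=\mathbb E\|h\|^2,\qquad\delta=aL\sqrt R .$$

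Then $\ell\ge\varepsilon\ge4aL$. By smoothness, $\|g'-\tilde g\|\le aL\|d_t\|\le aL\|g\|+\delta$.

On the event $\{g\ne0,\ \|\tilde g\|\le\|g\|\}$, define

$$\varrho=\frac{\|\tilde g\|}{\|g\|},\qquad\xi=\frac{\|g'-\tilde g\|}{\|g\|},\qquad\ell_0=\min\Big\{1,\ 1-\varrho^2+\frac{\langle g,\tilde g\rangle}{\|g\|^2}\Big\}.$$

We have $\ell\ge\min\{1,1-\beta_{t+1}^{PR}\}$. If $\xi\le1$, replacing $g'$ by $\tilde g$ changes $\beta_{t+1}^{PR}$ by at most $4\xi$. If $\xi>1$, then $\ell_0\le4\xi$ trivially. In both cases,

$$\ell_0\le\ell+4\xi\le2\ell+4\delta/\|g\|. \tag{14}$$

We need two lower bounds on $\ell_0$. First, $\ell_0\ge1/2$ when $\varrho\le1/3$. Second, if $\tilde g\ne0$ and $\kappa$ is the cosine of the angle between $g$ and $\tilde g$, then $\ell_0\ge\kappa$, because

$$1-\varrho^2+\varrho\kappa-\kappa=(1-\varrho)(1+\varrho-\kappa)\ge0 .$$

Split $h=h_1+h_2$, where $h_1=h\mathbf 1\{\|h\|\le6\sigma\}$. Independence, symmetry, the second lower bound and (14) give

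$$\|\mathbb Eh_1\|^2=\mathbb E\langle h_1,\tilde h_1\rangle\le2\,\mathbb E\big[\langle h_1,\tilde h_1\rangle_+\mathbf 1\{\|\tilde g\|\le\|g\|\}\big]\le144\sigma^2\bar\ell+8\sigma\delta .$$

Let $\pi=\Pr(\|h\|>6\sigma)$. By Cauchy–Schwarz, $\|\mathbb Eh_2\|^2\le\sigma^2\pi$. If $\pi>0$, then $0<\sigma<1/6$, and Markov's inequality gives $\Pr(\|\tilde g\|\le2\sigma)\ge3/4$. So with probability at least $3\pi/4$, both $\|g\|>6\sigma$ and $\varrho\le1/3$. The first lower bound and (14) give $3\pi/8\le2\bar\ell+\delta/\sigma$. Altogether,

$$\|\mathbb Eh\|\le C\big(\sigma\sqrt{\bar\ell}+\sqrt{\sigma\delta}\big).$$

Projection is 1-Lipschitz and $\Pr(\|g\|>1)\le\sigma^2$, so $\mathbb E\|h'-\tilde h\|\le aL\sigma+\delta+2\sigma^2$. Using $aL\le\sqrt{\bar\ell}$, we conclude that

$$\|\mathbb E(h+h')\|\le C\big(\sigma\sqrt{\bar\ell}+\sqrt{\sigma\delta}+\delta+\sigma^2\big). \tag{15}$$

**Step 3: proof of (12).** Since $\mathbb E\zeta\ge\bar\ell+\sigma^2$, (13) and (15) give

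$$\mathbb E\Phi_{t+1}\le R^k-\tfrac18(\bar\ell+\sigma^2)R^k+CR^{k-1/2}\big(\sigma\sqrt{\bar\ell}+\sqrt{\sigma\delta}+\delta+\sigma^2\big)+C\,\mathbb ES .$$

Note that $(aL)^2\le\varepsilon^3\Lambda$. For small $c_\nu$, Young's inequality gives

$$\begin{aligned}
CR^{k-1/2}\sigma\sqrt{\bar\ell}&\le\tfrac1{48}\bar\ell R^k+CR^{k-1}\sigma^2,\\
CR^{k-1/2}\sqrt{\sigma\delta}&\le C(\varepsilon R^k)^{3/4}(\Lambda R^{k-1}\sigma^2)^{1/4}\le\tfrac1{48}\varepsilon R^k+C\Lambda R^{k-1}\sigma^2,\\
CR^{k-1/2}\delta&=CaLR^k\le\tfrac1{48}\varepsilon R^k .
\end{aligned}$$

The remaining multiples of $\sigma^2$ satisfy

$$C(\Lambda R^{k-1}+R^{k-1/2})\sigma^2\le\tfrac18R^k\sigma^2+C\Lambda^k\sigma^2 .$$

Since $\bar\ell\ge\varepsilon$ and $\sigma^2\le\mathbb ES$, (12) follows.

**Step 4: summation.** Both values of $\lambda$ in the theorem are at most $\varepsilon/100$. So $z=1+\lambda$ satisfies $z^2(1-\varepsilon/16)\le1-\varepsilon/32$ and $z\beta\le1-\varepsilon/2$. Fix $T$ and write $\Sigma[Y]=\sum_{t=0}^Tz^t\,\mathbb EY_t$.

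Sum (12), using $\Phi_{-1}=0$ and $\Phi_0=\|g_0\|^2$. Also sum (4) and the recursion for $H_t$. This gives

$$\Sigma[\Phi]\le\frac{C\Lambda^k}\varepsilon\Sigma[\|g\|^2],\qquad\Sigma[\|g\|^2]\le\frac8a\Sigma[e],\qquad\Sigma[H]\le\frac C\varepsilon\Sigma[e]. \tag{16}$$

Since $e_t=(\alpha_t\Gamma_t)^{1-1/k}(\alpha_t\Phi_t)^{1/k}$, Hölder's inequality yields

$$\Sigma[e]^k\le\Sigma[\alpha\Gamma]^{k-1}\,a\Sigma[\Phi]\le C\Lambda^k\varepsilon^{-1}\Sigma[\alpha\Gamma]^{k-1}\Sigma[e].$$

The choice of $k$ ensures $\Lambda^k/\varepsilon\le\varepsilon^{(k-1)(1-\nu)}$. Hence

$$\Sigma[e]\le C\varepsilon^{1-\nu}\Sigma[\alpha\Gamma]. \tag{17}$$

Induction on (6), using (7), gives $m_t\ge c_t/2+\Gamma_t/(2L)-\beta H_t$. Therefore

$$\|x_{t+1}\|^2\le\|x_t\|^2-\alpha_tc_t-\alpha_t\Gamma_t/L+2aH_t+ae_t .$$

For small $c_\nu$, (16) and (17) give

$$\Sigma[2aH+ae]\le Ca\varepsilon^{-\nu}\Sigma[\alpha\Gamma]\le\Sigma[\alpha\Gamma]/(2L).$$

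Summing with weights $z^t$ and using $1-1/z\le\lambda$, we obtain

$$z^T\,\mathbb E\|x_{T+1}\|^2\le\frac{\|x_0\|^2}z+\lambda\Sigma[\|x\|^2]-\Sigma[\alpha c]-\frac{\Sigma[\alpha\Gamma]}{2L}.$$

By (17), (16) and (8), $\Sigma[\alpha\Gamma]\ge\varepsilon^{\nu-1}a\mu^2\,\Sigma[\|x\|^2]/C$. For small $c_\nu$, the last term therefore absorbs $\lambda\Sigma[\|x\|^2]$ with the first value of $\lambda$.

With the safeguard, (3) and $aL\le\varepsilon$ give $\alpha_tc_t=ac_t$. So $\Sigma[\alpha c]\ge a\mu\Sigma[\|x\|^2]$, which handles $\lambda=a\mu$.

In both cases $\mathbb E\|x_{T+1}\|^2\le z^{-T-1}\|x_0\|^2$. ∎

### E Proof of Theorem 4(i)

Multiplying all losses by a constant, and dividing the cap and probes by it, leaves the iterates unchanged. So assume $L=1$. Set $p=0$ for fixed or Fletcher-Reeves momentum. For Polak-Ribiere, take $p$ slightly above $\beta/2$. In each case $(1-p)\tau>1$.

**The instance.** Let $\rho>0$ be small. For each $v$ in a finite $\rho^2$-net of the unit sphere of $\mathbb R^3$, include the component

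$$f_v(\theta)=\frac{1-\rho^3}2\langle v,\theta\rangle_+^2+\frac{\rho^3}2\|\theta\|^2 .$$

Constants in $O(\cdot)$ depend only on $a,\beta,p$. We construct a trajectory from $\theta_0\neq0$ with $\alpha_t=a$ and $\beta_t=\beta$, and then check that the algorithm selects these values.

Maintain an orthonormal frame $(\theta_t/\|\theta_t\|,b_t,b_t')$, moved at each step by the smallest possible rotation. Put

$$u_t=\sqrt{1-p}\,b_t+(-1)^t\sqrt p\,b_t',\qquad N_t=\rho\|\theta_t\| .$$

Select $v$ within $\rho^2$ of $\sqrt{1-\rho^2}\,u_t+\rho\theta_t/\|\theta_t\|$. Then

$$g_t=N_t(u_t+O(\rho)),\qquad c_t=N_t^2(1+O(\rho)).$$

For small $\rho$, induction gives $\|d_t\|\le3N_t/\varepsilon$ and $N_{t+1}/N_t=1+O(\rho)$. The frame thus moves by $O(\rho)$ per step. Errors in the recursion for $d_t$ are damped by $\beta$, so uniformly in $t$,

$$\frac{d_t}{N_t}=\sqrt{1-p}\,\Big(\sum_{j=0}^t\beta^j\Big)b_t+(-1)^t\sqrt p\,\Big(\sum_{j=0}^t(-\beta)^j\Big)b_t'+O(\rho). \tag{18}$$

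**The algorithm follows this trajectory.** The Fletcher-Reeves coefficient is $1+O(\rho)$, and the Polak-Ribiere coefficient is $2p+O(\rho)$. The one in use exceeds $\beta$ and is clipped to it.

Both sums in (18) lie in $[\varepsilon,1/\varepsilon]$. Hence

$$\langle v,d_t\rangle\ge(\varepsilon-O(\rho))N_t,\qquad\langle g_t,d_t\rangle\ge(\varepsilon-O(\rho))\|d_t\|^2 .$$

At the probe $2a$, the first term of $f_v$ drops by at least a fixed multiple of $N_t^2$, while the second changes by $O(\rho^2)N_t^2$. So $\phi(2a)<\phi(0)$, which implies $-B/(2A)>a$. With $K=1$, the returned step is $a$.

If $\beta\ge1/2$, then $\frac2{2-\beta}\cdot\frac{2\varepsilon^2}{1+\beta}<\varepsilon$. Before rescaling, we may therefore lower $L$ if necessary so that $aL<\varepsilon$ while the hypothesis on $\tau$ still holds. Then (3) gives $\alpha_t=a$ for every $K$ and all probes.

**Divergence.** Let $\Delta_t=\|\theta_{t+1}\|^2-\|\theta_t\|^2$. By (6),

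$$\Delta_t=\beta\Delta_{t-1}-2ac_t+a^2\big(\|d_t\|^2+\beta\|d_{t-1}\|^2\big).$$

Thus $\Delta_t/N_t^2=O(1)$, and (18) gives

$$\liminf_{t\to\infty}\frac{\Delta_t}{N_t^2}\ge\frac{2a}\varepsilon\big((1-p)\tau-1\big)-O(\rho)>0 .$$

Since $N_t=\rho\|\theta_t\|$, the growth is geometric. ∎

### F Proof of Theorem 4(ii)

One rarely drawn component supplies almost all of the gradient. The others are very flat, and mainly decide whether a step is taken.

**The instance.** Fix $W=10^6$, $\delta=10^{-9}$, and a sufficiently large absolute constant $n\equiv1\pmod4$. Then let $\varepsilon$ be sufficiently small. Constants in $O(\cdot)$ may depend on $W,\delta,n$.

Put $U=\operatorname{diag}(1,\frac12)$ and $X=U\theta$. The first component is $\frac12\theta^\top M\theta$, where

$$M=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad N:=UMU^{-1}=\begin{pmatrix}1&1\\1/4&1\end{pmatrix}.$$

The other components, called *gates*, are $(n-1)/4$ copies of each of

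$$\frac\varepsilon2\langle X,B_jX\rangle,\qquad B_j\in\Big\{I\pm\delta\begin{pmatrix}1&0\\0&-1\end{pmatrix},\ I\pm\delta\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big\}.$$

All components are strongly convex and $\frac32$-smooth. We prove divergence for $a=Wn\varepsilon^2$. Rescaling the losses then gives the theorem with $C_0=\frac32Wn$.

**The dynamics.** Put $P_t=-n\varepsilon Ud_t$ and $s_t=\alpha_t/a\in[0,1]$. Then

$$P_t=(1-\varepsilon)P_{t-1}-n\varepsilon NX_t\mathbf 1\{i_t=1\}+O(\varepsilon^2)\|X_t\|,\qquad X_{t+1}=X_t+W\varepsilon s_tP_t .$$

The fitted parabola is exact on a quadratic. So for gate $j$, whatever $K$ and the probe are, $s_t$ equals

$$-\frac{\langle B_jX_t,P_t\rangle}{W\varepsilon\langle B_jP_t,P_t\rangle}\quad\text{clipped to }[0,1].$$

Consider the Markov state $Z_t=(X,P)=(X_t,P_{t-1})$. Write $\hat X,\hat P$ for the corresponding unit vectors, and put

$$u=\langle\hat X,\hat P\rangle,\quad\varrho=\frac{\|P\|}{\|X\|},\quad r=\frac{\sqrt{P^\top QP}}{\|X\|},\quad Q=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad\bar s=\mathbb E_ts_t .$$

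Note that $\varrho\le r\le\sqrt3\varrho$. In coordinates, $(X_1P_1-X_2P_2)^2+(X_1P_2+X_2P_1)^2=\|X\|^2\|P\|^2$. This gives

$$u-\delta\le\min_j\langle B_j\hat X,\hat P\rangle\le u-\delta/\sqrt2 .$$

For $\varrho\in[1/200,40]$ and small $\varepsilon$, we therefore have:

- if $u\le\delta/2$, some gate type gives $s_t=1$, so $\bar s\ge1/5$;
- if $u\ge2\delta$, every gate gives $s_t=0$, so $\bar s\le1/n$.

In the same range of $\varrho$, $\|Z_{t+1}-Z_t\|=O(\varepsilon)\|X\|$ and

$$\mathbb E_t[Z_{t+1}-Z_t]=\varepsilon\,(W\bar sP,\ -P-NX)+O(\varepsilon^2)\|X\|. \tag{19}$$

A dot will denote the directional derivative along $(W\bar sP,-P-NX)$.

**Drift estimates.** We work in the cone

$$\mathcal R=\{\det(X,P)>0,\ \ \delta/4\le u\le3\delta,\ \ 1/100\le r\le40\},$$

on which $\varrho\in[1/200,40]$. Differentiation gives

$$\dot u=W\bar s\varrho(1-u^2)-\frac{k_1}\varrho,\qquad\frac{\dot r}r=\frac{k_2}\varrho-1-W\bar s\varrho u,$$

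where

$$k_1=\langle\hat X-u\hat P,N\hat X\rangle,\qquad k_2=-\frac{\langle Q\hat P,N\hat X\rangle}{\langle Q\hat P,\hat P\rangle}.$$

The symmetric part of $N$ has eigenvalues $3/8$ and $13/8$, and $\|N\|\le2$. Hence $k_1\in[1/4,2]$ and $k_2\le4$.

Let $J$ be the rotation by $+\pi/2$. On $\mathcal R$ we have $\hat X=u\hat P-\sqrt{1-u^2}\,J\hat P$. Also

$$\langle Q\hat P,NJ\hat P\rangle=\hat P_1^2-\tfrac34\hat P_1\hat P_2+\tfrac12\hat P_2^2\ge\tfrac14 .$$

Thus $k_2\ge\frac13\big(\frac14\sqrt{1-u^2}-6u\big)\ge\frac1{15}$. Finally, $0\le W\bar s\varrho u\le0.12$. For large $n$, these bounds give on $\mathcal R$:

$$\begin{aligned}
&\dot u\ge1\ \text{ if }u\le\delta/2, &&\dot u\le-1/200\ \text{ if }u\ge2\delta,\\
&\dot r\ge r\ \text{ if }r\le1/50, &&\dot r\le-r/2\ \text{ if }r\ge20 .
\end{aligned} \tag{20}$$

Let $Y=\|X\|^2e^{-\delta u/2}$ and $c=\delta/320$. On $\mathcal R$,

$$\frac{\dot Y}Y=2W\bar s\varrho u-\frac\delta2\dot u\ge W\bar s\varrho\Big(2u-\frac\delta2\Big)+\frac{\delta k_1}{2\varrho}\ge c .$$

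**A growing potential.** Define

$$(z_1,z_2,z_3,z_4)=\Big(2-\frac{4u}\delta,\ \frac u\delta-2,\ 2-100r,\ \frac r{20}-1\Big),\qquad\chi=\sum_{l=1}^4(z_l)_+^3,\qquad\Psi=Y(1-\chi).$$

The set $\Omega=\{\det(X,P)>0,\ \Psi>0\}$ lies in $\mathcal R$. On $\Omega$ each $z_l<1$, and (20) gives $\dot z_l\le-1/2$ whenever $z_l\ge0$. So $\dot\chi\le-c\chi$, and

$$\dot\Psi\ge cY(1-\chi)+cY\chi=cY .$$

The function $\Psi$ is $C^2$ and homogeneous of degree two where $X,P\ne0$. Its Hessian is therefore bounded on a conic neighborhood of $\mathcal R$. For $Z_t\in\Omega$ and small $\varepsilon$, Taylor's theorem and (19) give

$$\mathbb E_t\Psi(Z_{t+1})\ge\Psi(Z_t)+\big(c\varepsilon-O(\varepsilon^2)\big)Y\ge(1+c\varepsilon/2)\Psi(Z_t).$$

On $\mathcal R$ we have $\det(X,P)\ge\|X\|^2/400$, so the determinant stays positive after one step. Let $\bar\Psi$ equal $\Psi$ on $\Omega$ and zero elsewhere. Then $\bar\Psi(Z_{t+1})\ge\Psi(Z_{t+1})$ whenever $Z_t\in\Omega$. Since $\bar\Psi\ge0$, it follows that

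$$\mathbb E\bar\Psi(Z_{t+1})\ge(1+c\varepsilon/2)\,\mathbb E\bar\Psi(Z_t).$$

Also $\bar\Psi(Z_t)\le\|X_t\|^2\le\|\theta_t\|^2$. It remains to reach $\Omega$ with positive probability.

**Entering $\Omega$.** Start from $X_0=(0,1)$ with zero momentum, and draw the first component $\lfloor1/(n\varepsilon)\rfloor$ times. During these steps $\|X\|\le2$ and $\|P\|\le4$, so $X$ moves by at most $4W/n$. For large $n$ and then small $\varepsilon$, the resulting state is arbitrarily close to

$$(X_0,-NX_0)=((0,1),(-1,-1)).$$

Next, draw a gate with $s_t=1$ for as long as $u\le\delta/2$. These are Euler steps of size $\varepsilon$, with $O(\varepsilon^2)$ errors, for $X'=WP$, $P'=-P$. That flow crosses $u=\delta/2$ transversally after time about $1/(2W)$, near $((-\frac12,\frac12),(-1,-1))$. There $r$ is close to $2$ and the determinant is close to $1$.

The first state with $u>\delta/2$ has $u\le\delta/2+O(\varepsilon)$. It therefore has $\chi=0$ and lies in $\Omega$. This finite index sequence has positive probability. ∎
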